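# Sharp Global Stability of Maximal Coding Rate Reduction, with and without Rank Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem on maximal coding rate reduction (MCR²) describes exact maximizers, under rank constraints that leave room for orthogonal classes. We strengthen it to inequalities that hold for every feasible representation. In the original setting, the deficit in rate reduction bounds the squared distance to the optimal set, and we determine the best dimension-free constant for arbitrary class sizes. This requires a corrected precision condition, since the original one admits a counterexample. We then remove the assumptions on rank, dimension and precision, and bound class overlap by the gap to an explicit upper bound. For equal classes we find the exact trade-off between rate reduction and accuracy over an explicit range. One consequence is that dropping the rank constraints weakens stability by a factor of order $k/\log k$ for $k$ classes.

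## 1 Introduction and Overview

### 1.1 Background and Motivation

Let $Z=[Z^1,\dots,Z^k]\in\mathbb R^{n\times m}$ hold the features of $k\ge2$ classes, with $m_j$ columns in $Z^j$. Given a precision $\epsilon>0$ and integers $1\le d_j\le\min\{n,m_j\}$, the MCR² problem is to maximize

$$
\Delta R(Z)=\frac12\log\det\Big(I+\frac{n}{m\epsilon^2}ZZ^*\Big)-\sum_{j=1}^k\frac{m_j}{2m}\log\det\Big(I+\frac{n}{m_j\epsilon^2}Z^j(Z^j)^*\Big) \tag{1}
$$

subject to $\|Z^j\|_F^2=m_j$ and $\operatorname{rank}Z^j\le d_j$. The choice $d_j=\min\{n,m_j\}$ removes the rank constraints. We write $\Delta R_\star$ for the maximum and call $\delta(Z)=\Delta R_\star-\Delta R(Z)$ the *deficit*.

**A theorem about exact optima.** Theorem 1 of Chan et al. (2021), which first appeared in Yu et al. (2020), makes two assertions. If $n\ge\sum_jd_j$, the classes of a maximizer are orthogonal. If the precision is also high enough, class $j$ has rank $d_j$ and its largest $d_j-1$ singular values agree.

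**What the theorem leaves open.** A trained network has a positive deficit, and its features are not constrained in rank. This leads to two questions.

1. *Stability:* How far from the predicted geometry can a representation with a given deficit be?
2. *Role of the rank constraints:* How does the answer change when they are absent?

### 1.2 Related Work

**Geometry of rate reduction.** Wang et al. (2024) replace the norm constraints by a penalty and drop the rank constraints. They classify the local and global maximizers and show that the other critical points are strict saddles. The closest work to ours is Wang et al. (2026), who prove an error bound, and hence quadratic growth, in a neighborhood of the local maximizers of that penalized problem. *Our bounds hold on the entire feasible set of the constrained problem, and we identify optimal constants.*

**Rate reduction and prediction.** Zhou et al. (2026) compute the optimum for two equal classes in the plane, and the deficit along a family of noisy encoders. They show that a small deficit gives no guarantee under distribution shift. *We quantify what it does guarantee on the data for which it is computed.*

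**Information and discrimination.** We measure overlap with the square-root measurement of quantum detection (Hausladen and Wootters, 1994). Our trade-off is a log-determinant analogue of bounds relating entropy to error probability (Feder and Merhav, 1994). Fractional sharing of dimensions is familiar from the sum capacity formula of Viswanath and Anantharam (1999). Our extremal examples are tight fusion frames (Casazza et al., 2011). *The difficulty specific to (1) is that it is a difference of concave functions of noncommuting matrices.*

### 1.3 An Approach via Logarithmic Coordinates

We split the global coding rate among the principal directions of the classes. Each direction is then summarized by a share of a dimension and an energy level. By Prékopa's theorem, its contribution is log-concave in the logarithms of these two numbers. This lets us merge all directions of a class while controlling rank, dimension, energy, accuracy and distance simultaneously.

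## 2 Stability of Maximal Coding Rate Reduction

### 2.1 Measures of Discrimination and Diversity

Put $p_j=m_j/m$, $a=n/\epsilon^2$, $b_j=ap_j$, and

$$
A_j=\frac amZ^j(Z^j)^*,\qquad S=\sum_jA_j,\qquad E_j=S^{-1/2}A_jS^{-1/2},
$$

with inverses taken on the range of $S$. Then $\operatorname{tr}A_j=b_j$, and $\sum_jE_j$ is the projector onto that range. Define

$$
P_j=\frac{\operatorname{tr}(E_jA_j)}{b_j},\qquad P=\sum_jp_jP_j,\qquad D_j=\operatorname{tr}E_j .
$$

**Accuracy.** For unit-norm features, $P$ is the expected training accuracy of the rule that gives $z$ the label $j$ with probability $z^*E_jz$. Choosing the largest score instead misclassifies a fraction at most $2(1-P)$, since a mistake forces the correct score to be at most $1/2$.

We have $P=1$ exactly when the classes are orthogonal. Indeed, $P=1$ forces each $E_j$ to be the identity on class $j$, and hence zero on the other classes. Conversely, for orthogonal classes $E_j$ is the projector onto the span of class $j$.

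**Diversity.** We regard $D_j$ as the effective dimension of class $j$. We call $Y$ an *isotropic linear discriminative representation* (isotropic LDR) if its blocks are mutually orthogonal and each block has equal nonzero singular values. Zero blocks are allowed.

### 2.2 Properties of Near-Optimal Representations

Let

$$
h(s)=\log(1+s)-\frac s{1+s},\qquad f_j(s)=\log(1+s)-p_j\log(1+s/p_j),
$$

and define

$$
\alpha_j(s)=sf_j'(s)=\frac{(1-p_j)s^2}{(1+s)(p_j+s)},\qquad \gamma_j(s)=p_jh(s/p_j),\qquad \beta_j(s)=h(s)-\gamma_j(s).
$$

Then $f_j=\alpha_j+\beta_j$. The functions $\alpha_j$, $\beta_j$ and $\gamma_j$ measure the marginal costs of wasting energy, losing a dimension and overlapping with other classes. Appendix A gives formal versions of the following theorem, with proofs.

**Theorem 1 (Informal Statement).** *Let $Z$ be any feasible representation.*

- **Distance to the optimum.** *Suppose $n\ge\sum_jd_j$ and $\beta_j(s_j)>0$ for all $j$, where $s_j=b_j/d_j$. The optimal set $\mathcal Z_\star$ consists of the feasible isotropic LDRs with ranks $d_j$, and*
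$$
\delta(Z)\ge\kappa\,\frac{\operatorname{dist}_F^2(Z,\mathcal Z_\star)}m,\qquad \kappa=\min_j\frac{d_j}{2p_j}\min\{\alpha_j(s_j),\beta_j(s_j)\}. \tag{2}
$$
*The constant is asymptotically optimal as the dimensions grow.*
- **Arbitrary ranks, dimension and precision.** *The gap to an explicit upper bound on $\Delta R$ controls $1-P$ linearly. When all the $\beta_j$ are positive, it also controls the effective dimensions and the squared distance to an isotropic LDR.*
- **Exact trade-off.** *For equal classes and $u\le k$ above a threshold depending only on $\epsilon$, accuracy $P\le u/k$ implies*
$$
\Delta R(Z)\le\Psi(u):=\frac n2\Big[\log\Big(1+\frac1{\epsilon^2}\Big)-\frac1u\log\Big(1+\frac u{\epsilon^2}\Big)\Big]. \tag{3}
$$
*Tight fusion frames attain this bound.*

**The role of precision.** The condition $\beta_j(s_j)>0$ holds, for example, whenever $s_j\ge3$. It cannot be replaced by the condition $\epsilon^4<\min_jp_jn^2/d_j^2$ of Chan et al., under which the full-rank assertion is false.

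To see this, take $k=2$, $m_j=d_j=2$, $n=4$ and $\epsilon=1$, which satisfy their condition. A maximizer has orthogonal classes, so the two leading eigenvalues of $A_j$ maximize $f_j(x_1)+f_j(x_2)$ subject to $x_1+x_2=2$. With $q=x_1x_2\in[0,1]$,

$$
f_j(x_1)+f_j(x_2)=\frac12\log\frac{(3+q)^2}{5+4q}.
$$

The fraction equals $9/5$ at $q=0$ and is smaller for $0<q<6/5$. Every optimal class therefore has rank one. The error in their proof is the sign of the multipliers for the nonnegativity constraints in the scalar optimization lemma. Their orthogonality assertion is unaffected, and we quantify it at every precision.

**The role of the rank constraints.** Take equal classes, $k\mid n$, fixed $\epsilon$ and large $k$. The best dimension-free $K$ in $\delta\ge\frac n2K(1-P)$ has order one when $d_j=n/k$. Without rank constraints it has order $(\log k)/k$.

For example, let $k=1000$ and $\epsilon^2=1/2$. Making the classes identical in pairs can retain $99.4\%$ of the optimal rate reduction, although no classifier then exceeds $50\%$ accuracy. Under the constraints $d_j=n/k$, the same deficit forces $P>0.98$.

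**Relation to reported experiments.** Chan et al. report $\Delta R=48.65$ for a ResNet-18 on CIFAR10, with $n=128$ and $\epsilon^2=1/2$. At this precision (3) applies for $3\le u\le k$, and $\Psi(8.5)<48.55$. On ten equal classes, that objective value alone therefore certifies $P>0.85$.

## 3 Conclusions and Discussions

| | Chan et al. (2021) | This work |
|---|---|---|
| Representations covered | exact maximizers | all feasible ones |
| Orthogonality | qualitative | explicit bound on $1-P$ |
| Distance to the optimum | not addressed | best dimension-free constant |
| $n<\sum_jd_j$ | not covered | Theorems 9 and 10 |

**What remains open.** The constant in (2) is asymptotically sharp for all class sizes. The constants in our linear bounds on $1-P$ are shown to be sharp only for equal classes, and only up to a factor $(k/(k-1))^2$. We do not claim optimal constants in Theorem 8(a) or Theorem 9(b, c). We have not determined the exact trade-off outside the range in Theorem 10. When the ideal dimensions are fractional, Theorem 9 measures the gap from an upper bound that may not be attained, and Lemma 7 estimates the difference.

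## Appendix A. Stability of the Rate Reduction Function

Section A.1 gives two scalar lemmas. Section A.2 applies them to the rate reduction, and Section A.3 constructs comparison representations. The main results are stated in Section A.4 and proved in Section A.5.

**Notations.** Logarithms are natural. In the variables of Section 2.1,

$$
2\Delta R=\log\det(I+S)-\sum_jp_j\log\det(I+A_j/p_j).
$$

Any matrices $A_j\succeq0$ with trace $b_j$ and rank at most $d_j$ come from a feasible $Z$. By the Schur–Horn theorem, $Z$ can be chosen with unit columns. Define

$$
g_j(w,y)=\log(1+y)-\frac{p_j}w\log\Big(1+\frac{wy}{p_j}\Big),\qquad W_j(t)=tf_j(b_j/t).
$$

Then $g_j(1,y)=f_j(y)$ and $W_j'(t)=\beta_j(b_j/t)$. A feasible isotropic LDR with ranks $r_j$ has $2\Delta R=\sum_jW_j(r_j)$. We omit $j$ when the class is fixed.

### A.1 Preliminaries

Call a positive function $\varphi$ of positive variables *geometrically concave* if $\xi\mapsto\log\varphi(e^{\xi_1},e^{\xi_2},\dots)$ is concave on a convex domain. A *monomial* is a product of real powers of the variables.

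**Lemma 2.** *The functions $\log(1+y)$ and $h(y)$ are geometrically concave. The function $g$ is nonpositive for $w\le p$, and is positive and geometrically concave for $w>p$.*

*Proof.* With $z=y/(1+y)$ we have $\log(1+y)=\sum_{i\ge1}z^i/i$ and $h(y)=\sum_{i\ge2}z^i/i$. The corresponding logarithmic derivatives $y\varphi'/\varphi$ are

$$
\Big(\sum_{i\ge1}\frac{z^{i-1}}i\Big)^{-1}\qquad\text{and}\qquad\Big(\sum_{i\ge2}\frac{z^{i-2}}i\Big)^{-1}.
$$

Both decrease in $y$, which proves the first claim.

Next, $g(p,y)=0$ and $\partial_wg=pw^{-2}h(wy/p)>0$. This gives the signs. For $e^\eta>p$ it also gives

$$
g(e^\eta,e^\xi)=\int_{\mathbb R}\mathbf 1\{\log p\le\zeta\le\eta\}\;pe^{-\zeta}\,h(e^{\zeta+\xi}/p)\,d\zeta .
$$

The integrand is log-concave in $(\eta,\xi,\zeta)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), which completes the proof. ∎

The proof also shows that $h(y)\ge z^2/2$ and $yh'/h\le2$. Since $3h'(3)<h(3)$, the ratio $h(y)/y$ strictly decreases on $[3,\infty)$. In particular $\beta(s)>0$ for $s\ge3$.

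A concave function lies below its tangent planes. Hence, for $w_0>p$ and all $y_0,w,y>0$,

$$
g(w,y)\le g_0\Big[\Big(\frac w{w_0}\Big)^{\gamma_0}\Big(\frac y{y_0}\Big)^{\alpha_0}\Big]^{1/g_0}, \tag{4}
$$

where $g_0,\gamma_0,\alpha_0$ are the values of $g$, $w\partial_wg$, $y\partial_yg$ at $(w_0,y_0)$. At $(1,s)$ these values are $f(s),\gamma(s),\alpha(s)$.

The next lemma uses the arithmetic–geometric mean inequality (AM–GM) in the manner of geometric programming (Duffin et al., 1967).

**Lemma 3 (Merging).** *Let $\varphi$ be geometrically concave. Given finitely many points $x_l$ in its domain and weights $c_l>0$, there are $c>0$ and a weighted geometric mean $x$ of the $x_l$ such that*

$$
c\,\varphi(x)=\sum_lc_l\varphi(x_l),\qquad c\,\pi(x)\le\sum_lc_l\pi(x_l)\quad\text{for every monomial }\pi .
$$

*Proof.* Put $F=\sum_lc_l\varphi(x_l)$ and $\theta_l=c_l\varphi(x_l)/F$. Let $x=\prod_lx_l^{\theta_l}$ coordinatewise, and let $c=F/\varphi(x)$. Geometric concavity and AM–GM give

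$$
\frac{\pi(x)}{\varphi(x)}\le\prod_l\Big(\frac{\pi(x_l)}{\varphi(x_l)}\Big)^{\theta_l}\le\sum_l\theta_l\frac{\pi(x_l)}{\varphi(x_l)}=\frac1F\sum_lc_l\pi(x_l).\qquad∎
$$

### A.2 Upper Bounds on Coding Rate Reduction

Fix a feasible $Z$. Take compact singular value decompositions

$$
\sqrt{a/m}\,Z^j=\sum_{i\in I_j}v_iq_i^*,
$$

with disjoint index sets $I_j$. Within a class, the $v_i$ are orthogonal and the $q_i$ are orthonormal. Put

$$
u_i=S^{-1/2}v_i,\qquad \ell_i=\|u_i\|^2,\qquad \mu_i=\langle u_i,v_i\rangle=u_i^*S^{1/2}u_i,\qquad x_i=\|v_i\|^2=u_i^*Su_i .
$$

Since $\sum_iu_iu_i^*$ is the projector onto the range of $S$, we have $\ell_i\le1$ and $\sum_jD_j\le n$. Moreover,

$$
\sum_{i\in I_j}\ell_i=D_j\le d_j,\qquad \sum_{i\in I_j}x_i=b_j,\qquad \sum_{i\in I_j}\mu_i^2\le\sum_{i,i'\in I_j}\langle u_i,v_{i'}\rangle^2=b_jP_j\le b_j. \tag{5}
$$

**Lemma 4.** *There are $w_i,y_i>0$ with $w_i\le\ell_i$, $w_i\sqrt{y_i}\le\mu_i$ and $w_iy_i\le x_i$ such that*

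$$
2\Delta R(Z)\le\sum_j\sum_{i\in I_j}w_i\,g_j(w_i,y_i).
$$

*Proof.* We have the identity

$$
2\Delta R=\sum_j\sum_{i\in I_j}\big[u_i^*\log(I+S)u_i-p_j\log(1+x_i/p_j)\big].
$$

Fix $i$ and apply Lemma 3 to $\log(1+y)$. Take the positive eigenvalues of $S$ as points and the squared coordinates of $u_i$ in an eigenbasis as weights, omitting zero weights. This yields $w_i,y_i$ with

$$
w_i\log(1+y_i)=u_i^*\log(I+S)u_i .
$$

The monomials $1,\sqrt y,y$ give the three stated inequalities. Replacing $x_i$ by $w_iy_i\le x_i$ can only increase the bracket, which then equals $w_ig_j(w_i,y_i)$. ∎

**Lemma 5.** *For each class there is a triple $(\rho,w,y)$ with $\rho\ge0$, $0<w\le1$ and $y>0$ such that the numbers $C_j=\rho\,g_j(w,y)$ satisfy $2\Delta R(Z)\le\sum_jC_j$, and*

$$
\frac\rho w\le d_j,\qquad \rho\le D_j,\qquad \rho y\le b_j,\qquad \rho wy\le b_jP_j, \tag{6}
$$

$$
\rho\sqrt y\le\sum_{i\in I_j}\mu_i,\qquad \rho w\sqrt y\le\sum_{i\in I_j}\ell_i\mu_i. \tag{7}
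$$

*For equal classes there is also a single triple with $2\Delta R\le\rho g(w,y)$, $\rho\le n$, $\rho y\le a$ and $\rho wy\le aP$.*

*Proof.* In Lemma 4, discard the terms with $w_i\le p_j$, which are nonpositive. If none remain in class $j$, use $(0,1,1)$. Otherwise apply Lemma 3 to $g_j$, with points $(w_i,y_i)$ and weights $w_i$. By Lemma 4 and (5), the monomials

$$
w^{-1},\quad 1,\quad y,\quad wy,\quad \sqrt y,\quad w\sqrt y
$$

give (6) and (7). For equal classes the functions $g_j$ coincide, so we may merge all the remaining terms at once. ∎

### A.3 Comparison Representations

We select some directions and then take a polar factor. A similar two-step device is used by de la Salle (2022) to orthogonalize measurements.

**Lemma 6.** *Let $J$ be a set of at most $n$ indices, and let $c_i\ge0$ for $i\in J$. There is a $Y$ with mutually orthogonal blocks, where $Y^j$ has singular values $\sqrt{m/a}\,c_i$ for $i\in J\cap I_j$ and zero otherwise, such that*

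$$
\frac am\|Z-Y\|_F^2\le a-2\sum_{i\in J}c_i\mu_i+\sum_{i\in J}c_i^2 .
$$

*This remains true if each $I_j$ is first padded to size $d_j$, with $u_i=v_i=0$ and further orthonormal $q_i$.*

*Proof.* Let $U$ and $V$ have columns $u_i$ and $c_iv_i$, for $i\in J$. Since $|J|\le n$, the matrix $V$ has a polar factor $O$ with orthonormal columns $o_i$. As $\|U\|_{\rm op}\le1$,

$$
\langle O,V\rangle=\|V\|_*\ge\langle U,V\rangle=\sum_{i\in J}c_i\mu_i .
$$

Set $\sqrt{a/m}\,Y^j=\sum_{i\in J\cap I_j}c_io_iq_i^*$ and expand the squared norm. ∎

We also use *systematic sampling* (Madow, 1949). Lay half-open intervals of prescribed lengths end to end, and mark the points of $\omega+\mathbb Z$, with $\omega$ uniform on $[0,1)$. Any run of consecutive intervals of total length $L$ contains $\lfloor L\rfloor$ or $\lceil L\rceil$ marks, with mean $L$.

An *allocation* is a tuple $(t_1,\dots,t_k,\lambda)$ with $0<t_j\le d_j$ and $\sum_jt_j\le n$ such that, for $s_j=b_j/t_j$,

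$$
0\le\lambda\le\beta_j(s_j),\qquad \lambda\Big(n-\sum_jt_j\Big)=0,\qquad (\beta_j(s_j)-\lambda)(d_j-t_j)=0. \tag{8}
$$

Its *value* is $\overline{\Delta R}=\frac12\sum_jW_j(t_j)$.

**Lemma 7.** *An allocation always exists. If all $t_j\ge1$, then*

$$
\overline{\Delta R}-\Delta R_\star\le\sum_{j:\,t_j\notin\mathbb Z}\frac1{16\lfloor t_j\rfloor}.
$$

*Proof.* Maximize $\sum_jW_j(t_j)$ over $0\le t_j\le d_j$ and $\sum_jt_j\le n$, with $W_j(0)=0$. No coordinate of a maximizer vanishes, because $W_j(t)/t\to\infty$ as $t\to0$. The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They are (8).

For the estimate, systematic sampling with lengths $t_j$ gives integers $r_j\in\{\lfloor t_j\rfloor,\lceil t_j\rceil\}$ with mean $t_j$ and $\sum_jr_j\le n$. They are the ranks of a feasible isotropic LDR. With $s=b_j/t$ we have $W_j''(t)=s^2f_j''(s)/t\ge-1/t$. The error bound for linear interpolation therefore gives $\mathbb E\,W_j(r_j)\ge W_j(t_j)-1/(8\lfloor t_j\rfloor)$, with no loss when $t_j$ is an integer. ∎

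### A.4 Main Results: Stability of Maximal Coding Rate Reduction

**Theorem 8 (Large ambient dimension).** *Suppose $n\ge\sum_jd_j$. Put $s_j=b_j/d_j$, and let $\mathcal Z_\star$ be the set of feasible isotropic LDRs with ranks $d_j$.*

*(a) Let $\Omega_j(b)$ be the maximum of $\sum_{i=1}^{d_j}f_j(\xi_i)$ over $\xi_i\ge0$ with $\sum_i\xi_i\le b$. At every precision, $2\Delta R_\star=\sum_j\Omega_j(b_j)$, and every feasible $Z$ satisfies*

$$
2\Delta R(Z)\le\sum_j\Omega_j\Big(b_j\big[1-\tfrac{p_j}2(1-P_j)\big]\Big).
$$

*In particular, every maximizer has orthogonal classes.*

*(b) If $\beta_j(s_j)>0$ for all $j$, then $\mathcal Z_\star$ is the optimal set, and (2) holds for every feasible $Z$.*

*(c) Multiply $n$ and all $m_j,d_j$ by an integer $N$, keeping $\epsilon$ fixed, so that the constant in (2) becomes $N\kappa$. Under the condition of (b), the largest valid constant is $(1+o(1))N\kappa$ as $N\to\infty$. If instead some $\beta_j(s_j)<0$, then no element of $\mathcal Z_\star$ is optimal for large $N$.*

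**Theorem 9 (Arbitrary parameters).** *Fix any $n,\epsilon,m_j,d_j$ and any allocation. Evaluate $\alpha_j,\beta_j,\gamma_j$ at $s_j=b_j/t_j$. For a feasible $Z$, put $\bar\delta=\overline{\Delta R}-\Delta R(Z)$.*

*(a) (Between-class discriminative)*

$$
\sum_jt_j\min\{\alpha_j,\;h(s_j)-\lambda\}\,(1-P_j)\le2\bar\delta,
$$

*and all the coefficients on the left are positive.*

*(b) (Effective dimensions)*

$$
\sum_j\min\{\alpha_j,\beta_j\}\big(\sqrt{D_j}-\sqrt{t_j}\big)^2\le2\bar\delta .
$$

*(c) (Within-class isotropic) There is an isotropic LDR $Y$ with $|\operatorname{rank}Y^j-D_j|<1$ for all $j$ such that*

$$
\Big(\min_j\frac{t_j}{p_j}\min\{\alpha_j,\beta_j,\gamma_j/2\}\Big)\frac{\|Z-Y\|_F^2}m\le2\bar\delta .
$$

*In particular $\Delta R_\star\le\overline{\Delta R}$. If the $t_j$ are integers, equality holds and $\bar\delta=\delta(Z)$.*

**Theorem 10 (Equal classes).** *Let $m_j=m/k$, $d_j=d$ and $\sigma=1/\epsilon^2$.*

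*(a) Let $u\in(1,k]$ satisfy*

$$
\frac{\log(1+u\sigma)}u\le\frac\sigma{1+\sigma},\qquad \frac{h(u\sigma)}u\le h(\sigma). \tag{9}
$$

*Every feasible $Z$ with $P\le u/k$ has $\Delta R(Z)\le\Psi(u)$. If $u$ is an integer dividing $n$ and $d\ge n/u$, some feasible $Z$ has $P=u/k$ and $\Delta R(Z)=\Psi(u)$.*

*(b) Suppose $k\mid n$, $d\ge n/k$ and $\beta(\sigma)\ge0$. Then $\Delta R_\star=\Psi(k)$, and every feasible $Z$ has $\delta(Z)\ge\frac n2K(1-P)$, where one may take*

$$
K=\begin{cases}\min\{\alpha(\sigma),\,h(\sigma)\}&\text{if }d=n/k,\\[2pt] \min\{\alpha(\sigma),\,h(k\sigma)/k\}&\text{for arbitrary }d\ge n/k.\end{cases}
$$

*For fixed $k$ and $\epsilon$, neither value can be multiplied by a number larger than $(k/(k-1))^2$ and remain valid for all the allowed $n,m,d$.*

Condition (9) holds for all $u$ above a threshold depending only on $\sigma$. For $\sigma=2$ it holds at $u=3$, and both left sides decrease from there on.

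### A.5 Proof of Main Results

**A common step.** Fix an allocation and a class $j$, with triple $(\rho,w,y)$ from Lemma 5. Evaluate $f,\alpha,\beta,\gamma$ at $s_j$, and put

$$
T=\rho/t_j,\qquad X=y/s_j,\qquad H=D_j/t_j,\qquad \Xi=T^{\alpha+\beta}w^\gamma X^\alpha .
$$

By (6),

$$
T\le H,\qquad TX\le1,\qquad TXw\le P_j,\qquad T/w\le d_j/t_j. \tag{10}
$$

Inequality (4) at $(1,s_j)$ gives $C_j\le t_jf\,\Xi^{1/f}$. Suppose that $\Xi\le\prod_l\xi_l^{c_l}$, where $\xi_l,c_l\ge0$ and $\sum_lc_l\le f=\alpha+\beta$. Then AM–GM yields

$$
C_j\le W_j(t_j)+t_j\sum_lc_l(\xi_l-1). \tag{11}
$$

If $\rho=0$, then $\Xi=0$ and every bound on $\Xi$ below is trivial.

Write $\nu_j=\beta_j-\lambda\ge0$. From (8), $\sum_jD_j\le n$ and $D_j\le d_j$, we obtain

$$
\lambda\sum_j(D_j-t_j)\le0,\qquad \sum_j\beta_j(D_j-t_j)\le0. \tag{12}
$$

**Proof of Theorem 9.** *(a)* Let $c=\min\{\alpha,\gamma+\nu\}$. Since $\gamma+\nu=h(s_j)-\lambda$, this is the stated minimum, and it is positive. If $\nu>0$, then $t_j=d_j$ and so $T/w\le1$. Thus (10) gives

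$$
\Xi=(TXw)^c\,(TX)^{\alpha-c}\,T^\lambda\,(T/w)^\nu\,w^{\gamma+\nu-c}\le P_j^{\,c}H^\lambda .
$$

As $c+\lambda\le f$, (11) gives

$$
C_j\le W_j(t_j)-t_jc(1-P_j)+\lambda(D_j-t_j).
$$

Sum over $j$ and use (12). The final assertions of the theorem follow from (a) and Lemma 7.

*(b)* Let $c=\min\{\alpha,\beta\}$. Then

$$
\Xi\le(TX)^\alpha T^\beta\le H^\beta=(\sqrt H)^{2c}H^{\beta-c}.
$$

The last two exponents sum to $\beta+c\le f$. So (11) gives

$$
C_j\le W_j(t_j)+\beta(D_j-t_j)-c\big(\sqrt{D_j}-\sqrt{t_j}\big)^2 .
$$

Sum over $j$ and use (12).

*(c)* Put $Q_j=(\sum_{i\in I_j}\ell_i\mu_i)^2/(b_jD_j)$. Cauchy–Schwarz and (5) give $Q_j\le1$, while (7) gives $T^2w^2X\le HQ_j$. With $c_j=\min\{\alpha,\beta,\gamma/2\}$,

$$
\Xi=(T^2w^2X)^{c_j}(TX)^{\alpha-c_j}\,T^{\beta-c_j}\,w^{\gamma-2c_j}\le Q_j^{c_j}H^\beta .
$$

By (11) and (12),

$$
\sum_jt_jc_j(1-Q_j)\le2\bar\delta. \tag{13}
$$

Now apply systematic sampling to the lengths $\ell_i$, ordered class by class, and let $J$ be the set of marked intervals. Then $|J|\le n$ and $\Pr(i\in J)=\ell_i$. The number $r_j=|J\cap I_j|$ has mean $D_j$ and satisfies $|r_j-D_j|<1$.

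Let $M_j=\sum_{i\in J\cap I_j}\mu_i$. With the convention $0/0=0$, Cauchy–Schwarz gives

$$
\mathbb E\,\frac{M_j^2}{r_j}\ge\frac{(\mathbb EM_j)^2}{\mathbb Er_j}=b_jQ_j .
$$

Choose an outcome with $\sum_jM_j^2/r_j\ge\sum_jb_jQ_j$. Apply Lemma 6 with the coefficient $M_j/r_j$ on each index of $J\cap I_j$. This produces an isotropic LDR $Y$ with ranks $r_j$ and

$$
\frac{\|Z-Y\|_F^2}m\le\sum_jp_j(1-Q_j).
$$

Together with (13), this proves (c). ∎

**Proof of Theorem 8.** *(a)* For $i\in I_j$, take $w_i,y_i$ from Lemma 4. Put $\theta=p_j/2$ and $\xi_i=w_i^{1+\theta}y_i$. For every $s>0$,

$$
\theta\alpha(s)\le\frac{s^2}{2(1+s)^2}\le h(s).
$$

Hence (4) at $(1,\xi_i)$ gives

$$
w_ig(w_i,y_i)\le f(\xi_i)\,w_i^{[h(\xi_i)-\theta\alpha(\xi_i)]/f(\xi_i)}\le f(\xi_i).
$$

Also,

$$
\xi_i=(w_iy_i)^{1-\theta}(w_i^2y_i)^\theta\le(1-\theta)x_i+\theta\mu_i^2 .
$$

By (5), $\sum_{i\in I_j}\xi_i\le b_j[1-\theta(1-P_j)]$, and the inequality follows from Lemma 4.

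Orthogonal classes with optimal spectra attain $\sum_j\Omega_j(b_j)$. Each $f_j$ is strictly increasing, and hence so is each $\Omega_j$. A maximizer therefore has $P_j=1$ for all $j$.

*(b)* The choice $t_j=d_j$, $\lambda=0$ is an allocation. By Theorem 9, every element of $\mathcal Z_\star$ is optimal.

Put $\tau_j=\sum_{i\in I_j}\mu_i/\sqrt{b_jd_j}$, which is at most one by (5). We have $T\le H\le1$, and (7) gives $T\sqrt X\le\tau_j$. With $c_j=\min\{\alpha,\beta\}$,

$$
\Xi\le(T\sqrt X)^{2c_j}(TX)^{\alpha-c_j}T^{\beta-c_j}\le\tau_j^{2c_j}.
$$

Since $2c_j\le f$, (11) yields

$$
\delta(Z)\ge\sum_jd_jc_j(1-\tau_j)\ge2\kappa\sum_jp_j(1-\tau_j).
$$

Pad each $I_j$ to size $d_j$. Apply Lemma 6 to all the indices, with coefficient $\sqrt{s_j}$ in class $j$. It gives $Y\in\mathcal Z_\star$ with

$$
\frac{\|Z-Y\|_F^2}m\le2\sum_jp_j(1-\tau_j).
$$

This proves (2). Since $\mathcal Z_\star$ is closed and $\kappa>0$, there are no other maximizers.

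*(c)* Scaling leaves $p_j$ and $s_j$ unchanged. Fix a class, with scaled rank bound $d\to\infty$. Start from an element of $\mathcal Z_\star$ and change only the eigenvalues of that class, to $\xi_1,\dots,\xi_d$ with sum $ds$. Von Neumann's trace inequality gives

$$
\frac{\operatorname{dist}_F^2(Z,\mathcal Z_\star)}m\ge2p\Big(1-\frac1d\sum_i\sqrt{\xi_i/s}\Big). \tag{14}
$$

*Losing a dimension.* Take $d-1$ equal eigenvalues and one zero. The right side of (14) is at least $p/d$. The loss in $2\Delta R$ is

$$
df(s)-(d-1)f\Big(\frac{ds}{d-1}\Big)\longrightarrow\beta(s).
$$

If $\beta(s)<0$, the change is an improvement for large $d$, which proves the last assertion. Under the condition of (b), any valid constant is at most $(1+o(1))\,d\beta(s)/(2p)$.

*Wasting energy.* Put $\eta=d^{-1/2}$. Take $d-1$ eigenvalues equal to $(1-\eta)s$ and one equal to $(1-\eta)s+\eta ds$. The right side of (14) is at least

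$$
2p\big(1-\sqrt{1-\eta}-\sqrt{\eta/d}\big)\ge p\eta(1-2\sqrt\eta).
$$

The loss in $2\Delta R$ is at most $d[f(s)-f((1-\eta)s)]=(1+o(1))\,d\eta\,\alpha(s)$. Any valid constant is therefore at most $(1+o(1))\,d\alpha(s)/(2p)$.

Taking the minimum over both constructions and all classes gives $(1+o(1))N\kappa$. ∎

**Proof of Theorem 10.** *(a)* Use the single triple of Lemma 5. Put $T=\rho/n$, $X=y/\sigma$ and $V=kw/u$. Since $a=n\sigma$ and $P\le u/k$, each of $T$, $TX$ and $TXV$ is at most one.

At $(w_0,y_0)=(u/k,\sigma)$, the quantities in (4) satisfy $g_0=2\Psi(u)/n$, $\gamma_0=h(u\sigma)/u$, and

$$
\alpha_0-\gamma_0=\frac\sigma{1+\sigma}-\frac{\log(1+u\sigma)}u,\qquad g_0-\alpha_0=h(\sigma)-\frac{h(u\sigma)}u .
$$

Both differences are nonnegative by (9). Therefore

$$
2\Delta R\le ng_0\big[(TXV)^{\gamma_0}(TX)^{\alpha_0-\gamma_0}T^{g_0-\alpha_0}\big]^{1/g_0}\le2\Psi(u).
$$

For equality, choose unit vectors $\phi_1,\dots,\phi_k\in\mathbb R^u$ with $\sum_j\phi_j\phi_j^*=(k/u)I$. They exist for every integer $1\le u\le k$ by the Schur–Horn theorem. Set

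$$
A_j=\frac{u\sigma}k\,\phi_j\phi_j^*\otimes I_{n/u}. \tag{15}
$$

These matrices are feasible and have $S=\sigma I$. Direct substitution gives $P=u/k$ and $\Delta R=\Psi(u)$.

*(b)* The choice $t_j=n/k$, $\lambda=\beta(\sigma)$ is an allocation. If $d=n/k$, so is the choice with $\lambda=0$. Theorem 9(a) gives the value of $\Delta R_\star$ and both inequalities.

For sharpness, write $r=n/k$ and $\mathcal K(Z)=2\delta(Z)/(n(1-P))$. We give one example for each term in the two minima.

*The term $\alpha(\sigma)$.* Let every class put a fraction $\eta$ of its energy on one common direction, and spread the rest evenly over $r-1$ directions of its own. This is feasible for every $d\ge r$. We have

$$
1-P=\eta\Big(1-\frac1k\Big),\qquad 2\Delta R=k(r-1)\,f\Big(\frac{(1-\eta)\sigma r}{r-1}\Big).
$$

Letting $r\to\infty$ and then $\eta\to0$ gives $\mathcal K\to\frac k{k-1}\alpha(\sigma)$.

*The term $h(k\sigma)/k$.* Use (15) with $u=k-1$, where $k(k-1)\mid n$ and $d\ge n/(k-1)$. Then $1-P=1/k$ and

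$$
\mathcal K=k\int_{k-1}^k\frac{h(v\sigma)}{v^2}\,dv\le\frac k{k-1}\cdot\frac{h(k\sigma)}k .
$$

*The term $h(\sigma)$.* Start from an optimal isotropic LDR with all ranks $r$, and choose one direction from each class. Replace these $k$ directions by the unit vertices of a centered regular simplex inside their span. The class spectra do not change, and $1-P=1/n$. Hence

$$
\mathcal K=k\log(1+\sigma)-(k-1)\log\Big(1+\frac{k\sigma}{k-1}\Big)=\int_{k-1}^kh\Big(\frac{k\sigma}v\Big)dv\le\Big(\frac k{k-1}\Big)^2h(\sigma),
$$

where the last step uses $yh'/h\le2$. ∎
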